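\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\hloc}{h_{\rm loc}}
\renewcommand{\labelenumi}{\alph{enumi})}

\title{A Kreiss Theorem for Strong Stability\\ under Finite-rank and Sampled-data Feedback}
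\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a linear system on a Hilbert space be controlled by a bounded state feedback with finitely many inputs. The main obstacle to deciding strong stability is the boundedness of the closed-loop semigroup. We ask when boundedness follows from the first-order resolvent estimate of Kreiss, as it does for matrices. For plants that are dissipative apart from a finite-dimensional summand, we prove that it does whenever the plant has finite local height. This is a condition on the resolvent along the imaginary axis, and sectorial generators satisfy it. The feedback need not be small or smooth, and the closed loop even has a coercive quadratic Lyapunov function. For Riesz-spectral plants with finitely many unstable eigenvalues, the height condition is also necessary. If the resolvent of the dissipative part at $i\eta$ is $O(1+1/|\eta|)$, we obtain a necessary and sufficient frequency-domain test for the strong stability of the sampled-data system, valid for every sampling period.
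\end{abstract}

\section{Introduction}
Let $A$ generate a strongly continuous semigroup $(T(t))_{t\ge0}$ on a Hilbert space $X$, let $B\in\mathcal L(\C^m,X)$, and consider the plant
\begin{equation}\label{eq:plant}
\dot x(t)=Ax(t)+Bu(t),\quad t\ge0;\qquad x(0)=x^0\in X.
\end{equation}
A feedback operator $F\in\mathcal L(X,\C^m)$ may act continuously, $u(t)=Fx(t)$, or through a sampler and a zero-order hold with period $\tau>0$,
\begin{equation}\label{eq:hold}
u(t)=Fx(k\tau),\quad k\tau\le t<(k+1)\tau .
\end{equation}
The closed loop is \emph{strongly stable} if $\|x(t)\|\to0$ for every $x^0$. Our aim is a frequency-domain test that decides this property.

Exponential stability of $A+BF$ survives fast sampling \cite{LRT}. The corresponding question for strong stability was raised in \cite{RT}. Wakaiki \cite{W21} gave sufficient conditions for single-input Riesz-spectral plants whose eigenvalues approach the origin inside a sector, and later treated polynomial stability \cite{W23}. The Arendt--Batty--Lyubich--V\~u theorem reduces such problems to a spectral condition and to boundedness, and boundedness is the hard part. In \cite{W21} it is assumed for the continuous-time loop, and it is proved for the sampled loop under the restriction $\ran B\subset\ran A$. The perturbation theory of Paunonen \cite{Pau} yields boundedness for perturbations that are small in suitable graph norms, provided that the resolvent grows polynomially. The general characterizations involve all powers of the resolvent, or its square integrals on all vectors \cite{Gom,SF}.

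The simplest necessary condition for $L=A+BF$ to generate a bounded semigroup is the \emph{Kreiss condition}
\begin{equation}\label{eq:kreiss}
s\in\rho(L)\quad\text{and}\quad\|R(s,L)\|\le\frac{K}{\re s}\qquad\text{whenever }\re s>0 .
\end{equation}
It can be read off from open-loop data. For instance, if $m=1$ and $A$ is dissipative, then by the Sherman--Morrison--Woodbury formula it says that $1-FR(s,A)B$ has no zeros in $\re s>0$ and that
\[
\sup_{\re s>0}\ \frac{\re s\cdot\|R(s,A)B\|\cdot\|FR(s,A)\|}{|1-FR(s,A)B|}<\infty .
\]
For matrices, \eqref{eq:kreiss} implies boundedness and the existence of a quadratic Lyapunov function, with constants that depend on $K$ and on the dimension \cite{Kreiss,Spijker}. In infinite dimensions it does not imply boundedness \cite{EZ}, and even a bounded holomorphic semigroup may have no coercive quadratic Lyapunov function \cite{LeM}. The recent positive results in \cite{CTY} need a Kreiss constant that tends to $1$ at the boundary. A related line of work asks whether a first-order bound on the \emph{whole} resolvent set implies similarity to a normal operator. This is so for contractions with finite defects whose spectrum does not fill the disc \cite{BN}, and for certain indefinite Sturm--Liouville operators \cite{Kos}, but not for all rank-one perturbations of unitary operators \cite{NT}.

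In this paper, we prove a Kreiss theorem in which the dimension of the state space is replaced by two numbers: the rank of the feedback, and the \emph{height} of the plant. The height counts how many times the set of weakly damped frequencies branches, in the manner of a Cantor set. For plants that are dissipative apart from a finite-dimensional summand, the results are as follows.
\begin{enumerate}
\item If the local height is finite, then for every finite-rank feedback the Kreiss condition, boundedness, and the existence of a coercive quadratic Lyapunov function are equivalent. Strong stability holds exactly when, in addition, there is no imaginary eigenvalue. The plant need not be normal, and its spectrum may fill a sector. No assumption is made on the closed-loop resolvent along the imaginary axis.
\item For Riesz-spectral plants, finite local height is necessary for these equivalences. Thus they hold for the two model operators $\diag(-1/k)$ and $\diag(-1/k+ik)$ discussed in \cite{W21}, and fail for $\diag(-1/k^2+i/k)$.
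\item For a class that contains all plants of \cite{W21}, a transfer-function inequality near $z=1$ and the location of the eigenvalues decide the strong stability of \eqref{eq:plant} and \eqref{eq:hold}, for arbitrary $B$, $F$, and $\tau$.
\end{enumerate}

The main step is to show that $L$ satisfies the square function estimates of McIntosh \cite{McI} at every imaginary point. Arendt and Batty \cite{AB07} proved that a bounded $H^\infty$-calculus survives relatively bounded finite-rank perturbations after a shift of the operator. A shift discards the large-time behavior, so we argue differently, by estimating the logarithm of a Gram matrix. We then localize the functional calculus of $L$ and use induction on the height.

Section~\ref{sec:main} states the results. The square function estimates are proved in Section~\ref{sec:square}, and Lyapunov functions are constructed in Section~\ref{sec:lyap}. Section~\ref{sec:nec} treats necessity, Section~\ref{sec:sd} treats sampled-data systems, and Section~\ref{sec:end} concludes the paper.

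\subsection*{Notation and terminology}
Hilbert spaces are complex. We write $\C_0:=\{s:\re s>0\}$, $\T$ for the unit circle, and $\D(a,r)$ for the closed disc with center $a$ and radius $r$. The resolvent is $R(s,A):=(sI-A)^{-1}$, and $\|\cdot\|_1$ is the trace norm. An \emph{interval} is a set $J=[\eta-r,\eta+r]$ with $r>0$. Its length is $|J|$, and its \emph{double} is $2J:=[\eta-2r,\eta+2r]$. We write $a\simeq b$ if $a/b$ lies between two positive constants.

\section{Feedback systems and the Kreiss condition}\label{sec:main}
A \emph{Lyapunov operator} for $L$ is a self-adjoint $P\in\mathcal L(X)$ such that $P\ge I$ and $\re\langle PLx,x\rangle\le0$ for all $x\in D(L)$. If $L$ is densely defined, $1\in\rho(L)$, and such a $P$ exists, then the Lumer--Phillips theorem shows that $L$ generates a semigroup bounded by $\|P\|^{1/2}$. We use two classical theorems.

\begin{theorem}[\cite{AB88,LV}]\label{thm:ablv}
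A bounded strongly continuous semigroup on a Hilbert space is strongly stable if its generator has countable spectrum and no eigenvalues on $i\R$. The same holds for the powers of a power bounded operator, with $\T$ in place of $i\R$.
\end{theorem}

\begin{theorem}[Paulsen {\cite[Chapter~9]{Paulsen}}]\label{thm:paulsen}
Let $\Delta\in\mathcal L(X)$ satisfy $\|p(\Delta)\|\le\kappa\sup_{|z|\le1}\|p(z)\|$ for all square-matrix-valued polynomials $p$. Then $\|W\Delta W^{-1}\|\le1$ for an invertible $W$ with $\|W\|\,\|W^{-1}\|\le\kappa$.
\end{theorem}

Contractions satisfy this inequality with $\kappa=1$, which is von Neumann's inequality. We also record an elementary estimate. Let $A$ generate a contraction semigroup $(T(t))_{t\ge0}$, and put $\omega_k:=\omega+2\pi k/\tau$, where $\omega\in\R$ and $\tau>0$. For $s\in\rho(A)$,
\begin{equation}\label{eq:fourier}
\int_0^\tau e^{-st}T(t)y\,dt=R(s,A)\big(I-e^{-s\tau}T(\tau)\big)y .
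\end{equation}
Taking $s=1+i\omega_k$ and using Parseval's identity, we obtain
\begin{equation}\label{eq:bessel}
\sum_{k\in\mathbb Z}\|R(1+i\omega_k,A)x\|^2\le\frac{\tau^2}{(1-e^{-\tau})^2}\|x\|^2\qquad\forall x\in X.
\end{equation}

\subsection{Height of a generator}
Let $A$ generate a contraction semigroup. Define $\nu(\eta):=\|R(i\eta,A)\|^{-1}$, with $\nu(\eta):=0$ if $i\eta\in\sigma(A)$. If $A$ is normal, then $\nu(\eta)=\dist(i\eta,\sigma(A))$.

\begin{definition}
An interval $[\eta-r,\eta+r]$ is \emph{active} if $\nu(\eta)\le r$. A \emph{tree with $n$ levels} is a family of active intervals $J_w$, indexed by the binary words $w$ of length less than $n$, in which $2J_{w0}$ and $2J_{w1}$ are disjoint subsets of $J_w$. Let $h(J)$ be the supremum of the numbers of levels of trees with root $J$, and let $h(J):=0$ if $J$ is not active. The \emph{height} and the \emph{local height} of $A$ are
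\[
h(A):=\sup_Jh(J),\qquad \hloc(A):=\sup_{|J|\le1}h(J).
\]
\end{definition}

This is a resolvent version of the splitting number, which describes lacunary sets of finite order in harmonic analysis \cite{Bateman}. Note that a child in a tree is at most half as long as its parent. The next lemma covers the usual examples.

\begin{lemma}\label{lem:height}
Let $E\subset\R$ be nonempty and $M\ge1$.
\begin{enumerate}
\item If $E$ has at most $p$ points and $\nu\ge\dist(\cdot,E)/M$, then $h(A)\le2+\log_2(pM)$.
\item If $E$ has at most $p$ points in each interval of length $1$ and $\nu\ge\min\{1,\dist(\cdot,E)\}/M$, then $\hloc(A)\le2+\log_2(pM)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Starting at the root, always pass to a child whose double contains at most half of the points of $E$ in its parent. Within $1+\log_2p$ steps, either the tree ends or we reach an interval $J$ with $2J\cap E=\emptyset$. If $J$ has radius $r$, then $\nu\ge r/M$ on $J$. A descendant $j$ levels below $J$ is active and has radius at most $2^{-j}r$. Hence $2^j\le M$.
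\end{proof}

On the other hand, suppose that $\nu(\eta)=o(\eta)$ as $\eta\downarrow0$, as for $\diag(-1/k^2+i/k)$. Then for each $\epsilon>0$ and all small $\eta$, every subinterval of $[\eta,2\eta]$ of length at least $\epsilon\eta$ is active. Therefore $\hloc(A)=\infty$.

\subsection{Main results}
The first result is a Kreiss theorem whose constants do not depend on $\dim X$.

\begin{theorem}\label{thm:kreiss}
Let $A$ generate a contraction semigroup on a Hilbert space $X$, and let $m,K\ge1$. Let $L$ be a densely defined operator that satisfies \eqref{eq:kreiss} and
\begin{equation}\label{eq:rank}
\rank\big(R(s,L)-R(s,A)\big)\le m\qquad\forall s\in\C_0 .
\end{equation}
\begin{enumerate}
\item If $h(A)\le n$, then $L$ has a Lyapunov operator with $\|P\|\le e^{Cm(n+1)}$, where $C$ depends only on $K$.
\item If $\hloc(A)\le n$ and $L$ is a bounded perturbation of $A$, then the same holds with $C$ depending only on $K$ and $\|L-A\|$.
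\end{enumerate}
\end{theorem}

In a), the domains of $L$ and $A$ may differ, as they do for boundary feedback, and the fact that $L$ generates a semigroup is part of the conclusion. The exponential dependence on $m$ in a) cannot be improved; see Example~\ref{ex:exp}.

For the plant \eqref{eq:plant}, we allow finitely many unstable modes.

\begin{assumption}\label{as}
For some equivalent inner product, $X=X_+\oplus X_-$ and $A=A_+\oplus A_-$, where $\dim X_+<\infty$ and $A_-$ generates a contraction semigroup.
\end{assumption}

A Riesz-spectral operator with finitely many eigenvalues in $\C_0$ satisfies this assumption, with an $A_-$ that has an orthonormal basis of eigenvectors.

\begin{theorem}\label{thm:feedback}
Let Assumption~\ref{as} hold.
\begin{enumerate}
\item Suppose that $\hloc(A_-)<\infty$. For all $m$, $B$, and $F$, the following are equivalent: $A+BF$ satisfies the Kreiss condition; it generates a bounded semigroup; it has a Lyapunov operator. Moreover, it generates a strongly stable semigroup if and only if it satisfies the Kreiss condition and has no eigenvalue on $i\R$.
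\item Suppose that $\hloc(A_-)=\infty$ and that $A_-$ has an orthonormal basis of eigenvectors. Then there are $B$ and $F$, with $m=2+\dim X_+$, such that $A+BF$ satisfies the Kreiss condition and generates an unbounded semigroup.
\end{enumerate}
\end{theorem}

For the sampled-data system, put $S(t):=\int_0^tT(t')B\,dt'$ and $\Delta(t):=T(t)+S(t)F$. Since $x(k\tau+t)=\Delta(t)\Delta(\tau)^kx^0$ for $0\le t\le\tau$, this system is strongly stable if and only if $\Delta(\tau)^k\to0$ strongly \cite[Proposition~2.2]{W21}.

\begin{theorem}\label{thm:sd}
Let Assumption~\ref{as} hold. Suppose that the imaginary eigenvalues of $A_+$, if any, are semisimple, and that for some $M$,
\begin{equation}\label{eq:sector}
i\eta\in\rho(A_-)\quad\text{and}\quad\|R(i\eta,A_-)\|\le M\big(1+|\eta|^{-1}\big)\qquad\forall\eta\in\R\setminus\{0\}.
\end{equation}
Let $B$, $F$, and $\tau>0$ be arbitrary, and write $R_z:=R(z,T(\tau))$. The system \eqref{eq:plant} and \eqref{eq:hold} is strongly stable if and only if $\Delta(\tau)$ has no eigenvalue in $|z|\ge1$ and
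\begin{equation}\label{eq:test}
\limsup_{z\to1,\ |z|>1}\ (|z|-1)\,\big\|R_zS(\tau)\big(I-FR_zS(\tau)\big)^{-1}FR_z\big\|<\infty .
\end{equation}
In that case, $\Delta(\tau)^*P\Delta(\tau)\le P$ for some bounded $P\ge I$.
\end{theorem}

The eigenvalue condition guarantees that the inverse in \eqref{eq:test} exists near $1$. The plants of \cite{W21} satisfy the hypotheses, because the sector condition imposed there gives $\nu(\eta)\ge\min\{\alpha,|\eta|\sin\delta\}$ for $A_-$, with $\alpha>0$ and $0<\delta\le\pi/2$.

\section{Square function estimates}\label{sec:square}
In Sections~\ref{sec:square} and \ref{sec:lyap}, until Theorem~\ref{thm:kreiss} is proved, $A$ generates a contraction semigroup and $L$ is densely defined and satisfies \eqref{eq:kreiss} and \eqref{eq:rank}. Unless stated otherwise, $C$ denotes constants that depend only on $K$. These hypotheses are unchanged if $A$ and $L$ are replaced by $(A-i\eta)/r$ and $(L-i\eta)/r$, where $\eta\in\R$ and $r>0$.

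For $r>0$, define $Q_r:=rR(r,L)$ and $\Psi_r:=Q_r(I-Q_r)$. The goal of this section is the following estimate, which needs no assumption on the height.

\begin{theorem}\label{thm:square}
For every $x\in X$,
\[
\int_0^\infty\big(\|\Psi_rx\|^2+\|\Psi_r^*x\|^2\big)\frac{dr}{r}\le e^{Cm}\|x\|^2 .
\]
\end{theorem}

Let $E_k$ be the $N\times N$ diagonal matrix whose first $k$ diagonal entries are $1$ and whose remaining diagonal entries are $-1$. The first lemma is a time-varying analogue of the bound for a transfer function by the sum of its Hankel singular values \cite{Glover}.

\begin{lemma}\label{lem:corner}
If $H$ is a Hermitian $N\times N$ matrix and $\|H-E_kHE_k\|_1\le4\kappa$ for $1\le k<N$, then $H\le(\max_jH_{jj}+2\pi\kappa)I$.
\end{lemma}
\begin{proof}
The hypothesis says that each corner $(H_{lj})_{j\le k<l}$ has trace norm at most $\kappa$. It suffices to estimate $\langle Hx,x\rangle$ for unit vectors $x$ without zero entries. Divide $[0,1]$ into consecutive intervals $J_1,\dots,J_N$ with $|J_j|=|x_j|^2$, and let $a_j$ be their midpoints. Then
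\[
\sum_{j<l}H_{lj}x_j\overline{x_l}=\sum_{k=1}^{N-1}(a_{k+1}-a_k)\sum_{j\le k<l}H_{lj}\frac{x_j\overline{x_l}}{a_l-a_j}.
\]
By convexity,
\[
\frac{|x_j||x_l|}{a_l-a_j}\le\frac1{|J_j|^{1/2}|J_l|^{1/2}}\int_{J_l}\int_{J_j}\frac{dt'\,dt}{t-t'}\qquad(j<l).
\]
Hilbert's integral inequality therefore shows that the matrix $(x_j\overline{x_l}/(a_l-a_j))_{j\le k<l}$ has norm at most $\pi$. By trace duality, each inner sum has modulus at most $\pi\kappa$. Since $a_N-a_1\le1$, the off-diagonal entries contribute at most $2\pi\kappa$ to $\langle Hx,x\rangle$.
\end{proof}

We apply this lemma to the logarithm of a Gram matrix. The comparison of logarithms below is a case of the exponential metric increasing property \cite{Bhatia}.

\begin{lemma}\label{lem:gram}
Let $Z\in\mathcal L(\C^N,X)$. Suppose that for $1\le k<N$ there are a contraction $U_k$ and a trace class operator $D_k$ on $X$ with
\[
\|D_k\|_1+\|ZE_k-(U_k+D_k)Z\|_1\le\kappa .
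\]
Then $\|Z\|^2\le(1+\max_j\|Ze_j\|^2)\,e^{2\pi\kappa}$, where $(e_j)$ is the standard basis.
\end{lemma}
\begin{proof}
Define $\widehat Zc:=(c,Zc)\in\C^N\oplus X$ and $\Gamma:=\widehat Z^*\widehat Z=I+Z^*Z$. Then $\widehat Z=V\Gamma^{1/2}$ for an isometry $V$. Fix $k$ and put
\[
W:=\begin{bmatrix}E_k&0\\ZE_k-(U_k+D_k)Z&U_k+D_k\end{bmatrix}.
\]
Since $\widehat ZE_k=W\widehat Z$, we have $E_k\Gamma E_k=\Gamma^{1/2}Y\Gamma^{1/2}$ with $Y:=(WV)^*WV$. The operator $W$ is a contraction plus an operator whose singular values $\sigma_j$ have sum at most $\kappa$. Hence the $j$th largest eigenvalue of $Y$ is at most $(1+\sigma_j)^2$.

Let $Y_+$ be obtained from $Y$ by raising all eigenvalues smaller than $1$ to $1$. Then $\log\det Y_+\le2\kappa$, and $\Gamma_+:=\Gamma^{1/2}Y_+\Gamma^{1/2}$ dominates both $\Gamma$ and $E_k\Gamma E_k$. By operator monotonicity of the logarithm, the matrices
\[
\log\Gamma_+-\log\Gamma,\qquad\log\Gamma_+-E_k(\log\Gamma)E_k
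\]
are positive semidefinite. Both have trace $\log\det Y_+$. Therefore $\|\log\Gamma-E_k(\log\Gamma)E_k\|_1\le4\kappa$. Jensen's inequality gives $(\log\Gamma)_{jj}\le\log\Gamma_{jj}$, and Lemma~\ref{lem:corner} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:square}]
We have $\|Q_r\|\le K$ and $Q_r(I-Q_t)=(r/t)Q_t(I-Q_r)$. Hence
\begin{equation}\label{eq:orth}
\|Q_r(I-Q_t)\|\le Cr/t\qquad\forall r,t>0 .
\end{equation}
Fix $x\in X$, $r>0$, and $N$, and put $r_j:=2^jr$. Choose unit vectors $x_j$ with $\langle x,\Psi_{r_j}x_j\rangle=\|\Psi_{r_j}^*x\|$, and define $Ze_j:=\Psi_{r_j}x_j$ for $1\le j\le N$.

The Cayley transform $U_k:=2r_kR(r_k,A)-I$ is a contraction. By \eqref{eq:rank}, $D_k:=2Q_{r_k}-I-U_k$ satisfies $\|D_k\|_1\le2m(K+1)$. Moreover,
\[
\big(ZE_k-(2Q_{r_k}-I)Z\big)e_j=
\begin{cases}2(I-Q_{r_k})\Psi_{r_j}x_j&\text{if }j\le k,\\-2Q_{r_k}\Psi_{r_j}x_j&\text{if }j>k.\end{cases}
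\]
By \eqref{eq:orth}, this vector has norm at most $C2^{-|j-k|}$. The trace norm is at most the sum of the norms of the columns, so Lemma~\ref{lem:gram} applies with $\kappa=Cm$. Thus
\[
\sum_{j=1}^N\|\Psi_{2^jr}^*x\|^2=\|Z^*x\|^2\le e^{Cm}\|x\|^2 .
\]
As $r$ and $N$ are arbitrary, the same bound holds for the sum over $j\in\mathbb Z$. Integration over $1\le r\le2$ gives the estimate for $\Psi_r^*$. The same argument applied to the adjoints gives the estimate for $\Psi_r$.
\end{proof}

\section{Construction of Lyapunov operators}\label{sec:lyap}
Let $\mathcal F$ be the class of bounded smooth functions $f:\C\to\C^{d\times d}$, with $d$ arbitrary, for which $\bar\partial f$ has compact support in $\C_0$. Such a function is holomorphic near $\sigma(L)\cup\{\infty\}$. Hence the Riesz--Dunford calculus, applied entrywise, defines $f(L)\in\mathcal L(X^d)$. For $\Omega\subset\C$, put
\[
\beta(\Omega):=\sup\big\{\|f(L)\|:\ f\in\mathcal F,\ \|f\|_\infty\le1,\ \operatorname{supp}\bar\partial f\subset\Omega\big\},
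\]
where $\|f\|_\infty$ is the supremum over the whole plane. Constant functions show that $\beta\ge1$, and an empty supremum of values of $\beta$ is understood to be $1$. For $J=[\eta-r,\eta+r]$, write $\D_J:=\D(i\eta,r/32)$. Theorem~\ref{thm:kreiss} will follow from the next estimate.

\begin{theorem}\label{thm:local}
If $h(J)\le n$, then $\beta(\D_J)\le e^{Cm(n+1)}$.
\end{theorem}

We begin with intervals that are not active. The use of interpolation in the proof follows Vitse \cite{Vitse}.

\begin{lemma}\label{lem:base}
If $J$ is not active, then $\sigma(L)\cap\D_J$ is finite and $\beta(\D_J)\le e^{Cm}$.
\end{lemma}
\begin{proof}
We may assume that $J=[-1,1]$, so that $\|R(0,A)\|<1$.

\emph{Step 1:} We find a circle around $\D_J$ on which $\|R(s,L)\|\le e^{Cm}$. Put $s_0:=1/32$, $z:=s-s_0$, $R_A:=R(s_0,A)$, and $R_L:=R(s_0,L)$. For $|z|\le1/2$, the Neumann series gives $\|R(s,A)\|\le3$, and
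\[
I+zR_L=(I+zR_A)(I+G(s)),\qquad G(s):=z\big(I-zR(s,A)\big)(R_L-R_A).
\]
Here $\rank G(s)\le m$ and $\|G(s)\|\le C$. Let $\delta(s):=\det(I+G(s))$. Since $G(s)$ is the direct sum of zero and an operator on a space of dimension at most $2m$, both $|\delta(s)|$ and $\|\delta(s)(I+G(s))^{-1}\|$ are at most $(1+\|G(s)\|)^{2m}$. Consequently, if $\delta(s)\ne0$, then $s\in\rho(L)$ and
\[
\|R(s,L)\|=\|R_L(I+zR_L)^{-1}\|\le e^{Cm}/|\delta(s)| .
\]

Since $\delta(s_0)=1$, Jensen's formula shows that $\delta$ has $N\le Cm$ zeros $\mu_1,\dots,\mu_N$ in $|z|\le1/4$. The function $g(s):=\delta(s)/\prod_j(s-\mu_j)$ satisfies $|g|\le e^{Cm}$ on $|z|\le1/2$ by the maximum principle. It has no zeros in $|z|\le1/4$, and $|g(s_0)|\ge1$. By Harnack's inequality, $|g|\ge e^{-Cm}$ on $|z|\le1/8$. Chebyshev's bound for monic polynomials gives $\varrho\in[2/32,3/32]$ with $\prod_j|\varrho-|\mu_j||\ge128^{-N}$. Hence $\|R(s,L)\|\le e^{Cm}$ on $|s|=\varrho$.

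\emph{Step 2:} Let $\Pi$ be the Riesz projection of $L$ for this circle. Then $\|\Pi\|\le e^{Cm}$. Integrating $\delta'/\delta=\tr(R(s,L)-R(s,A))$ over the circle shows that $\rank\Pi\le N$. Let $f$ be as in the definition of $\beta(\D_J)$. Since $f$ is holomorphic on and outside the circle,
\[
f(L)(I-\Pi)=f(\infty)\otimes I-\frac1{2\pi i}\oint_{|s|=\varrho}f(s)\otimes R(s,L)\,ds ,
\]
and this has norm at most $e^{Cm}$.

It remains to estimate $f(L_0)$, where $L_0:=L|_{\ran\Pi}$. Suppose first that $f$ is scalar, and let $\epsilon>0$. The Schur algorithm yields a Blaschke product $b$ for the left half-plane, of degree at most $N$, that interpolates $f$ at the eigenvalues of $L_0-\epsilon$ with multiplicities. Up to a unimodular constant, $b$ is a product of factors $1-2\re a/(a-s)$ with $a\in\C_0$. By \eqref{eq:kreiss},
\[
\|f(L_0-\epsilon)\|=\|b(L_0-\epsilon)\|\le(1+2K)^N ,
\]
and we let $\epsilon\to0$. For matrix-valued $f$, apply this to $\langle f(\cdot)u,v\rangle$ with unit vectors $u,v\in\C^d$. With respect to an orthonormal basis of $\ran\Pi$, each $d\times d$ block of $f(L_0)$ then has norm at most $(1+2K)^N$. Thus $\|f(L_0)\|\le N(1+2K)^N\le e^{Cm}$.
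\end{proof}

To split a function into pieces, we use Vitushkin's localization operator \cite{Gamelin}. For $\varphi\in C_c^\infty(\C)$ and $f\in\mathcal F$, let
\[
\mathcal V_\varphi f(s):=\frac1\pi\int_\C\frac{\varphi(w)\bar\partial f(w)}{s-w}\,d^2w=\varphi(s)f(s)-\frac1\pi\int_\C\frac{f(w)\bar\partial\varphi(w)}{s-w}\,d^2w .
\]
This function belongs to $\mathcal F$, vanishes at $\infty$, and satisfies $\bar\partial\mathcal V_\varphi f=\varphi\bar\partial f$. If $\varphi$ is supported in a disc of radius $r$, the second formula gives
\begin{equation}\label{eq:vit}
\|\mathcal V_\varphi f\|_\infty\le\big(\|\varphi\|_\infty+2r\|\bar\partial\varphi\|_\infty\big)\|f\|_\infty .
\end{equation}
If finitely many $\varphi_j$ have sum $1$ on $\operatorname{supp}\bar\partial f$, then $f=f(\infty)+\sum_j\mathcal V_{\varphi_j}f$ by Liouville's theorem.

\begin{lemma}\label{lem:cover}
If $\Omega$ has diameter at most $k\epsilon$, where $k\ge1$ and $\epsilon>0$, then
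\[
\beta(\Omega)\le Ck^2\sup\big\{\beta(\D(i\eta,\epsilon)):\ \eta\in\R,\ \D(i\eta,\epsilon)\cap\Omega\ne\emptyset\big\}.
\]
\end{lemma}
\begin{proof}
Take a partition of unity on $\Omega$ by $O(k^2)$ functions $\varphi$ with gradients $O(1/\epsilon)$, each supported in the interior of a disc $\D(a,\epsilon/4)$ that meets $\Omega$. By \eqref{eq:vit}, each piece $g=\mathcal V_\varphi f$ satisfies $\|g\|_\infty\le C\|f\|_\infty$. If $|\re a|\le\epsilon/2$, the disc lies in $\D(i\im a,\epsilon)$. If $\re a<-\epsilon/2$, then $g=0$. If $\re a>\epsilon/2$, the Cauchy integral over the boundary of the disc and \eqref{eq:kreiss} give $\|g(L)\|\le K\|g\|_\infty$.
\end{proof}

The square function estimates allow us to combine infinitely many scales around one point.

\begin{lemma}\label{lem:glue}
Let $\omega\in\R$ and $\mathcal R_\varrho:=\{s:\varrho/2\le|s-i\omega|\le2\varrho\}$. For every $\Omega\subset\C$,
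\[
\beta(\Omega)\le e^{Cm}\sup_{\varrho>0}\beta(\Omega\cap\mathcal R_\varrho).
\]
\end{lemma}
\begin{proof}
We may assume that $\omega=0$. Denote the supremum by $\beta^*$, and let $f$ be as in the definition of $\beta(\Omega)$.

\emph{Step 1:} We show that $\|\Psi_rf(L)\|\le C\beta^*$ for all $r>0$. Fix a smooth $\varphi$, supported in $1/2<|s|<2$, with $\sum_{j\in\mathbb Z}\varphi(2^{-j}s)=1$ for $s\ne0$. Put $r_j:=2^jr$ and $f_j:=\mathcal V_{\varphi(\cdot/r_j)}f$. Only finitely many $f_j$ are nonzero, and $\|f_j\|_\infty\le C$. Define
\[
g_j(s):=\begin{cases}(1-s/r_j)f_j(s)&\text{if }j\le0,\\(1-r_j/s)\big(f_j(s)-f_j(0)\big)&\text{if }j>0.\end{cases}
\]
The Schwarz lemma, at $\infty$ and at $0$ respectively, shows that $g_j\in\mathcal F$ and $\|g_j\|_\infty\le C$. Since $\bar\partial g_j$ is supported in $\Omega\cap\mathcal R_{r_j}$, we have $\|g_j(L)\|\le C\beta^*$. For a constant matrix $c$,
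\[
f(s)=c+\sum_{j\le0}\frac{r_j}{r_j-s}\,g_j(s)+\sum_{j>0}\frac{-s}{r_j-s}\,g_j(s).
\]
Evaluation at $s=-r$ gives $\|c\|\le C$. The scalar factors correspond to $Q_{r_j}$ and $I-Q_{r_j}$. By \eqref{eq:orth}, their products with $\Psi_r$ have norm at most $C2^{-|j|}$. The claim follows.

\emph{Step 2:} In the strong operator topology, $Q_r\to I$ as $r\to\infty$, and $Q_r$ tends to a projection $Q_0$ onto $\ker L$ as $r\to0$ \cite[Proposition~2.1.1]{Haase}. Since $r\,dQ_r/dr=\Psi_r$ and $\int_0^1q^2(1-q)^2dq=1/30$,
\[
(I-Q_0)x=30\int_0^\infty\Psi_r^3x\,\frac{dr}r
\]
as an improper integral. Step~1 and Theorem~\ref{thm:square} give, for $x,y\in X^d$,
\[
|\langle f(L)(I-Q_0)x,y\rangle|\le30\int_0^\infty\|\Psi_rf(L)\|\,\|\Psi_rx\|\,\|\Psi_r^*y\|\frac{dr}r\le e^{Cm}\beta^*\|x\|\,\|y\| .
\]
Finally, $f(L)Q_0=f(0)\otimes Q_0$ has norm at most $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
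Let $\beta_n:=\sup\{\beta(\D_J):h(J)\le n\}$. By Lemma~\ref{lem:base}, it suffices to show that $\beta(\D_J)\le e^{Cm}\beta_{n-1}$ for every active $J=[\eta-r,\eta+r]$ with $h(J)\le n$.

Consider the intervals $J'$ with $2J'\subset J$ and $h(J')\ge n$. No two of them have disjoint doubles, since otherwise $h(J)\ge n+1$. Compact intervals that meet pairwise have a common point. Hence there is $\omega\in J$ such that
\begin{equation}\label{eq:spine}
2J'\subset J\setminus\{\omega\}\quad\Longrightarrow\quad h(J')\le n-1 .
\end{equation}
We apply Lemma~\ref{lem:glue} at this point. If $\D_J\cap\mathcal R_\varrho$ is nonempty, then $\varrho\le3r$. Let $J'$ have center $\eta'$ and radius $\varrho/8$, and suppose that $\D_{J'}=\D(i\eta',\varrho/256)$ meets $\D_J\cap\mathcal R_\varrho$. Then
\[
|\eta'-\eta|+\frac\varrho4\le\frac r{32}+\frac\varrho{256}+\frac\varrho4<r,\qquad|\eta'-\omega|\ge\frac\varrho2-\frac\varrho{256}>\frac\varrho4 .
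\]
By \eqref{eq:spine}, $h(J')\le n-1$. Lemma~\ref{lem:cover} with $\epsilon=\varrho/256$ gives $\beta(\D_J\cap\mathcal R_\varrho)\le C\beta_{n-1}$, as required.
\end{proof}

For bounded perturbations, scales larger than $1$ are harmless.

\begin{lemma}\label{lem:high}
If $L-\gamma I$ generates a contraction semigroup for some $\gamma\ge0$, then $\beta(\C)\le C\sup_{|J|=1}\beta(\D_J)$, where $C$ depends only on $K$ and $\gamma$.
\end{lemma}
\begin{proof}
Denote the supremum by $\beta^*$, and put $\varrho:=\gamma+3$ and $a_k:=2\varrho+ik$. Choose a smooth $\varphi$, supported in $|s|<\varrho$, with $\sum_{k\in\mathbb Z}\varphi(s-ik)=1$ for $|\re s|\le\gamma+1$. For $f\in\mathcal F$ with $\|f\|_\infty\le1$, define
\[
f_k:=\mathcal V_{\varphi(\cdot-ik)}f,\qquad u_k:=(a_k-s)f_k,\qquad g_k:=(a_k-s)\big(u_k-u_k(\infty)\big).
\]
Only finitely many $f_k$ are nonzero. Two applications of the Schwarz lemma at $\infty$ give $\|g_k\|_\infty\le C$, so $\|g_k(L)\|\le C\beta^*$ by Lemma~\ref{lem:cover}. Put $g:=\sum_k(a_k-s)^{-2}g_k$. Then
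\[
g(L)=\sum_kR(a_k,L)\,g_k(L)\,R(a_k,L).
\]
Applying \eqref{eq:bessel} with $\tau=2\pi$ to $L-(2\varrho-1)I$ and to its adjoint, we obtain $\|g(L)\|\le C\beta^*$.

The function $f-g$ is bounded by $C$ on $\re s<\gamma+1$, because $\sum_k|a_k-s|^{-2}\le C$ there. It is holomorphic on this half-plane and at $\infty$, because
\[
f-g=f-\sum_kf_k+\sum_k\frac{u_k(\infty)}{a_k-s}.
\]
Von Neumann's inequality for the Cayley transform of $L-\gamma I$ gives $\|(f-g)(L)\|\le C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kreiss}]
In case a), Theorem~\ref{thm:local} applies to $J=[-r,r]$ for every $r$, so $\beta(\C)\le e^{Cm(n+1)}$. In case b), the same bound follows from Theorem~\ref{thm:local} and Lemma~\ref{lem:high} with $\gamma=\|L-A\|$.

Let $c(s):=(1+s)/(1-s)$, and let $p$ be a matrix-valued polynomial. Take a smooth $\chi:\C\to[0,1]$ that equals $1$ on $\D(0,1+\epsilon)$ and vanishes outside $\D(0,1+2\epsilon)$. Then $f:=(\chi p)\circ c$ belongs to $\mathcal F$, and $f(L)=p(c(L))$. Letting $\epsilon\to0$, we see that Theorem~\ref{thm:paulsen} applies to $c(L)$ with $\kappa=\beta(\C)$. Normalize the resulting $W$ by $\|W^{-1}\|=1$. Then $\|W(I+L)x\|\le\|W(I-L)x\|$ for $x\in D(L)$. Thus $P:=W^*W$ is a Lyapunov operator with $\|P\|\le\beta(\C)^2$.
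\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:feedback} a)]
The operator $A_0:=(-I)\oplus A_-$ generates a contraction semigroup and has the same local height as $A_-$. The operator $L:=A+BF$ is a bounded finite-rank perturbation of $A_0$. By Theorem~\ref{thm:kreiss} b), the Kreiss condition gives a Lyapunov operator. A Lyapunov operator gives boundedness, and boundedness gives the Kreiss condition.

Strong stability implies boundedness and excludes imaginary eigenvalues. For the converse, by Theorem~\ref{thm:ablv} it remains to show that $\sigma(L)\cap i\R$ is countable. Suppose that $\{\eta:i\eta\in\sigma(A_0)\}$ contains a nonempty perfect set. Every interval centered in this set is active and contains the disjoint doubles of two further such intervals. This contradicts $\hloc(A_0)<\infty$. Hence $\sigma(A_0)\cap i\R$ is countable. By Lemma~\ref{lem:base}, $\sigma(L)$ is finite near every other imaginary point.
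\end{proof}

\begin{example}\label{ex:exp}
We show that $\|P\|$ may have to grow exponentially with $m$, for fixed $K$ and self-adjoint $A$. Let $A$ be multiplication by $-e^u$ on $L^2(\R,du)$, so that $h(A)\le2$ by Lemma~\ref{lem:height}. Put $L:=VAV^{-1}$, where $V$ is the Fourier multiplier with symbol
\[
v(\xi):=\prod_{j=1}^m\frac{\tanh\pi\xi+2i\cdot16^{-j}}{\tanh\pi\xi+i\cdot16^{-j}} .
\]
Separating the factors with $16^{-j}>|\tanh\pi\xi|$ from the others, we find that $|v(\xi)|^2\simeq1+(|\xi|+16^{-m})^{-1/2}$, uniformly in $m$. These weights satisfy the Muckenhoupt $A_2$ condition uniformly. By \cite{HMW}, the projections $V1_{(-\infty,a]}V^{-1}$ are bounded uniformly in $a$ and $m$. For $s\in\C_0$, the function $1/(s+e^u)$ vanishes at $+\infty$ and has total variation at most $2/|s|$. Hence $L$ satisfies \eqref{eq:kreiss} with $K$ independent of $m$.

On the Fourier side, $R(1,A)-I/2$ is a multiple of convolution with p.v.\,$1/\sinh\pi\xi$. So the commutator of $V$ and $R(1,A)$ has a kernel proportional to
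\[
\frac{v(\xi)-v(\xi')}{\sinh\pi(\xi-\xi')}=\frac{v(\xi)-v(\xi')}{\tanh\pi\xi-\tanh\pi\xi'}\cdot\frac1{\cosh\pi\xi\,\cosh\pi\xi'} .
\]
This kernel has rank at most $m$. Since the rank of a resolvent difference does not depend on $s$, \eqref{eq:rank} holds.

Let $P$ be any Lyapunov operator for $L$. The bound for imaginary powers of injective m-accretive operators \cite[Section~7.1]{Haase} gives $\|(-L)^i\|\le e^{\pi/2}\|P\|^{1/2}$. But $\|(-L)^i\|=\|Ve^{iu}V^{-1}\|\ge|v(0)/v(-1)|\simeq2^m$. Thus $\|P\|\ge c\,4^m$ for an absolute constant $c>0$.
\end{example}

\section{Necessity of finite height}\label{sec:nec}
In this section, we prove Theorem~\ref{thm:feedback} b). One input moves selected eigenvalues to the imaginary axis, and another couples them through an unbounded Cauchy matrix. The link between resolvent tests and two-weight inequalities for the Hilbert transform is that of \cite{NT}. Our weights are modeled on the Cantor-type examples of \cite{LSU}; for positive results on sparse sequences, see \cite{BMS}.

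\begin{proof}[Proof of Theorem~\ref{thm:feedback} b)]
Put $\epsilon_n:=8^{-n-1}$ for $n\ge1$.

\emph{Step 1:} We construct trees $\mathcal T_n$ with $2n+2$ levels and pairwise disjoint roots such that each $J\in\mathcal T_n$ has two properties. First,
\begin{equation}\label{eq:sep}
|J|\le\epsilon_n\min\{1,\dist(J,J')\}\qquad\text{for all }J'\in\textstyle\bigcup_k\mathcal T_k\text{ disjoint from }J .
\end{equation}
Second, $A_-$ has an eigenvalue $\lambda$ with $\im\lambda\in J$ and $|\re\lambda|\le|J|$.

By passing to descendants, we find intervals $J^n$ with $h(J^n)\to\infty$ and $1\ge|J^n|\to0$. We may assume that their centers converge to some $\omega\in[-\infty,\infty]$. Replacing $J^n$ by one of its children, we may also assume that $\omega\notin2J^n$. Along a subsequence, the doubles $2J^n$ are then disjoint, and $h(J^n)$ grows as fast as we please.

If $J$ and $J'$ have disjoint doubles, then a descendant $k$ levels below $J$ has length at most $2^{1-k}\dist(J,J')$. Choose $k$ with $2^{1-k}\le\epsilon_n$, and take a sufficiently tall tree with root $J^n$. The root of $\mathcal T_n$ is a descendant $k$ levels below $J^n$. The children in $\mathcal T_n$ of a selected interval are descendants $k$ levels below its two original children. This gives \eqref{eq:sep}. Finally, an original child $[\eta-r,\eta+r]$ of a selected interval is active, so an eigenvalue lies within $2r$ of $i\eta$. This gives the second property.

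We label $\mathcal T_n$ by the binary words $w$ of length $|w|\le n$, suppressing the index $n$. The root is $N_\emptyset$, the children of $N_w$ are $U_w$ and $V_w$, and for $|w|<n$ the children of $V_w$ are $N_{w0}$ and $N_{w1}$. Select eigenvalues as above with imaginary parts $p_w\in U_w$ for $|w|\le n$, and $q_v\in V_v$ for $|v|=n$. The intervals used for this selection are pairwise disjoint.

\emph{Step 2:} We move the selected eigenvalues to $i\R$. Enumerate them as $\lambda_k=-c_k+i\eta_k$, and identify the closed span of their eigenvectors with $\ell^2$. Write $\epsilon(k):=\epsilon_n$ if $\lambda_k$ comes from $\mathcal T_n$. By \eqref{eq:sep}, $c_k\le\epsilon(k)\min\{1,|\eta_k-\eta_l|\}$ for $l\ne k$, and $\sum_k\epsilon(k)\le\sum_n3\cdot2^n\epsilon_n=1/8$. Define $a:=(\sqrt{c_k})\in\ell^2$ and
\[
W_{kk}:=1,\qquad W_{kl}:=\frac{a_ka_l}{i\eta_l-\lambda_k}\quad(k\ne l).
\]
The Hilbert--Schmidt norm of $W-I$ is at most $1/8$, so $W$ is invertible. Since $(i\eta_l-\lambda_k)W_{kl}=a_ka_l$ for all $k$ and $l$,
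\[
W\diag(i\eta_k)W^{-1}=\diag(\lambda_k)+\langle W^{-1}\cdot,a\rangle a .
\]
Indeed, both sides are generators, and they agree on the span of the columns of $W$, which is a core for the left-hand side.

A feedback of rank at most $\dim X_+$ replaces $A_+$ by $-I$. It therefore suffices to find real square summable sequences $b=(b_p)$ and $f=(f_q)$, indexed by the points $p_w$ and $q_v$ of all trees, such that
\[
L_1:=\begin{bmatrix}\diag(ip)&\langle\cdot,f\rangle b\\0&\diag(iq)\end{bmatrix}
\]
satisfies the Kreiss condition and generates an unbounded semigroup.

\emph{Step 3:} We define the weights. In $\mathcal T_n$, put $\ell_n:=|N_\emptyset|$, $d_w:=\dist(p_w,V_w)$, and
\[
b_{p_w}:=2^{|w|/2}d_w\,\ell_n^{-1/2},\qquad f_{q_v}:=2^{-n/2}\ell_n^{1/2}.
\]
By \eqref{eq:sep}, $|V_w|\le\epsilon_nd_w$ and $d_w\le|N_w|\le\epsilon_n^{|w|}\ell_n$. Within $\mathcal T_n$, we thus have $\sum b_p^2\le2\ell_n$ and $\sum f_q^2=\ell_n\le\epsilon_n$. So $b$ and $f$ are square summable.

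Let $H_{pq}:=b_pf_q/(p-q)$. Call $(p_w,q_v)$ \emph{linked} if both points come from the same tree and $w$ is a prefix of $v$, written $w\preceq v$. For a linked pair, $d_w\le|p_w-q_v|\le2d_w$. Hence
\begin{equation}\label{eq:linked}
\tfrac12\,2^{(|w|-n)/2}\le|H_{p_wq_v}|\le2^{(|w|-n)/2},
\end{equation}
and the sign of this entry does not depend on $v$. For an unlinked pair in $\mathcal T_n$, the intervals $N_w$ and $V_v$ are disjoint, so $|p_w-q_v|\ge d_w/\epsilon_n$. Using \eqref{eq:sep} also for the roots of different trees, we obtain
\begin{equation}\label{eq:unlinked}
\sum_{\text{unlinked}}H_{pq}^2\le\sum_n\epsilon_n^2\sum_{k=0}^n4^k+2\Big(\sum_n\epsilon_n\Big)^2\le1 .
\end{equation}

\emph{Step 4:} The semigroup is unbounded. Its $(p,q)$ entry at time $t$ is $-iH_{pq}(e^{ipt}-e^{iqt})$. Suppose that the semigroup is bounded by $M$. Multiplying row $p$ by $e^{-ipt}$ and averaging over long time intervals, we see that every finite section of $H$ has norm at most $M$. By \eqref{eq:linked}, the linked part of the $n$th block maps the unit vector with entries $2^{-n/2}$ to a vector whose $w$th entry has modulus at least $2^{-|w|/2}/2$. Together with \eqref{eq:unlinked}, this gives $M\ge\sqrt{n+1}/2-1$ for every $n$, a contradiction.

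\emph{Step 5:} The Kreiss condition holds. Fix $s\in\C_0$ and put $g(t):=\re s/(s-it)$. The squared norm of the off-diagonal block of $(\re s)R(s,L_1)$ is
\begin{equation}\label{eq:offdiag}
\sum_{p,q}H_{pq}^2\,\theta_{pq},\qquad\theta_{pq}:=\frac{(\re s)^2|p-q|^2}{|s-ip|^2|s-iq|^2}=|g(p)-g(q)|^2\le4 .
\end{equation}
By \eqref{eq:unlinked}, unlinked pairs contribute at most $4$. Call a word $w$ of $\mathcal T_n$ \emph{near} if $\dist(s,iV_w)\le d_w\epsilon_n^{-1/2}$. If $w$ is not near, then $\theta_{p_wq_v}\le4\epsilon_n$ whenever $w\preceq v$. If $w$ is near, then \eqref{eq:sep} gives
\begin{equation}\label{eq:near}
\re s\le\dist(s,iN_w)\le\epsilon_n^{1/2}\dist(N_w,J')\le\tfrac18\dist(N_w,J')
\end{equation}
for every $J'\in\bigcup_k\mathcal T_k$ disjoint from $N_w$. Hence two near words cannot have disjoint intervals $N_w$. So all near words, if there are any, lie in one tree $\mathcal T_n$ and are prefixes of the longest one, $u$.

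Let $w\preceq u$ and $w\preceq v$, and suppose that $u$ is not a prefix of $v$. Then $U_w$ and $V_v$ are disjoint from $N_u$. By \eqref{eq:near} for $u$, both $|g(p_w)|$ and $|g(q_v)|$ are at most $2\epsilon_n^{1/2}$. We conclude that every linked pair satisfies $\theta_{p_wq_v}\le16\epsilon_n$ unless $w\preceq u\preceq v$. By \eqref{eq:linked}, the linked pairs contribute at most
\[
\sum_n16\epsilon_n\cdot2^{n+1}+4\sum_{w\preceq u}2^{|w|-|u|}\le10
\]
to \eqref{eq:offdiag}. This bound is independent of $s$, and the proof is complete.
\end{proof}

\section{Stability test for sampled-data systems}\label{sec:sd}
To prove Theorem~\ref{thm:sd}, we first transfer Theorem~\ref{thm:kreiss} to finite-rank perturbations of Ritt contractions.

\begin{proposition}\label{prop:disc}
Let $T_0$ be a contraction on $X$ such that $z\in\rho(T_0)$ and $\|R(z,T_0)\|\le M/|z-1|$ for $z\in\T\setminus\{1\}$. Let $\Delta\in\mathcal L(X)$ satisfy $\rank(\Delta-T_0)\le m$ and
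\begin{equation}\label{eq:dkreiss}
z\in\rho(\Delta)\quad\text{and}\quad\|R(z,\Delta)\|\le\frac K{|z|-1}\qquad\text{whenever }|z|>1 .
\end{equation}
Then $\Delta^*P\Delta\le P$ for some $P$ with $I\le P\le e^{Cm}I$, where $C$ depends only on $K$ and $M$.
\end{proposition}
\begin{proof}
By the analytic Fredholm theorem, $\sigma(\Delta)\cap\T$ is countable. Choose $\zeta\in\T\cap\rho(\Delta)$ with $|\zeta-1|\ge1$, and put $\phi(z):=(z+\zeta)/(z-\zeta)$. The bounded operator $\phi(T_0)$ is dissipative, and $\phi(\Delta)-\phi(T_0)$ has rank at most $m$. For $Y\in\{T_0,\Delta\}$ and $z\in\rho(Y)\setminus\{\zeta\}$,
\[
R(\phi(z),\phi(Y))=\frac{z-\zeta}{2\zeta}(\zeta I-Y)R(z,Y),\qquad\re\phi(z)=\frac{|z|^2-1}{|z-\zeta|^2}.
\]
For $z\in\T\setminus\{1,\zeta\}$, this gives
\[
\|R(\phi(z),\phi(T_0))\|\le\frac{M|z-\zeta|}{|z-1|}\le\frac{2M}{|\phi(z)-\phi(1)|}.
\]
By Lemma~\ref{lem:height}, $h(\phi(T_0))$ is bounded in terms of $M$. For $|z|>1$,
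\[
\re\phi(z)\,\|R(\phi(z),\phi(\Delta))\|=\frac{|z|^2-1}{2|z-\zeta|}\,\|(\zeta I-\Delta)R(z,\Delta)\| .
\]
If $|z|\le2$, this is at most $\frac32(1+K)$, because $(\zeta I-\Delta)R(z,\Delta)=I+(\zeta-z)R(z,\Delta)$. If $|z|\ge2$, it is at most $\frac32K(1+\|\Delta\|)$, and $\|\Delta\|\le4K$ by Cauchy's formula. The remaining point $1=\phi(\infty)$ of $\C_0$ lies in $\rho(\phi(\Delta))$, and the bound extends to it by continuity.

Theorem~\ref{thm:kreiss} a) now gives a Lyapunov operator $P$ for $\phi(\Delta)$. For $x=(\Delta-\zeta I)y$, we have $\langle P\Delta y,\Delta y\rangle-\langle Py,y\rangle=\re\langle P\phi(\Delta)x,x\rangle\le0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sd}]
Here the constants may depend on the system and on $\tau$.

\emph{Step 1:} Let $(T_-(t))_{t\ge0}$ be generated by $A_-$. We check that $T_0:=0\oplus T_-(\tau)$ satisfies the hypothesis of Proposition~\ref{prop:disc}, by the usual proof of the Gearhart--Pr\"uss theorem. Let $z=e^{i\omega\tau}$ with $0<|\omega|\le\pi/\tau$. Then $\omega_k:=\omega+2\pi k/\tau$ satisfies $|\omega_k|\ge|z-1|/\tau$. For $y\in X_-$ and $x:=y-\bar zT_-(\tau)y$, \eqref{eq:fourier} gives
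\[
\int_0^\tau e^{-i\omega_kt}T_-(t)y\,dt=\big(I+R(i\omega_k,A_-)\big)R(1+i\omega_k,A_-)x .
\]
By Parseval's identity, \eqref{eq:bessel}, and \eqref{eq:sector},
\[
\tau\|T_-(\tau)y\|^2\le\int_0^\tau\|T_-(t)y\|^2dt\le\frac{C\|x\|^2}{|z-1|^2}.
\]
Hence $\|y\|\le C\|x\|/|z-1|$. Spectral points of a contraction on $\T$ are approximate eigenvalues, so the claim follows.

\emph{Step 2:} Strong stability excludes eigenvalues of $\Delta(\tau)$ in $|z|\ge1$, so we may assume that there are none. The operator $\Delta(\tau)-T_0$ has finite rank. By the Fredholm alternative, $\sigma(\Delta(\tau))\subset\{|z|<1\}\cup\{1\}$. Therefore $\Delta(\tau)$ satisfies \eqref{eq:dkreiss} if and only if it satisfies such an estimate near $z=1$. For $|z|>1$ close to $1$, we have $z\in\rho(T(\tau))$, the matrix $I-FR_zS(\tau)$ is invertible, and
\[
R(z,\Delta(\tau))=R_z+R_zS(\tau)\big(I-FR_zS(\tau)\big)^{-1}FR_z .
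\]
Moreover, $(|z|-1)\|R_z\|$ is bounded there, because the resolvent of $e^{\tau A_+}$ has at most a simple pole at $1$. Thus \eqref{eq:test} is equivalent to \eqref{eq:dkreiss}.

Strong stability implies power boundedness and hence \eqref{eq:dkreiss}. Conversely, if \eqref{eq:dkreiss} holds, then Proposition~\ref{prop:disc} yields $P$. So $\Delta(\tau)$ is power bounded, and Theorem~\ref{thm:ablv} gives strong stability.
\end{proof}

Under the assumptions of \cite{W21}, it is shown there that $R_zS(\tau)$ and $(1-FR_zS(\tau))^{-1}$ are bounded for $|z|>1$ near $1$ when $\tau$ is small. In that situation \eqref{eq:test} is immediate. We close with an example in which $\ran B\not\subset\ran A$ and all stabilizing sampling periods can be determined.

\begin{example}
Let $A=\diag(-1/k)$ on $\ell^2$, $Bu=(k^{-a})_k\,u$, and $Fx=-\sum_kk^{-c}x_k$, where $a,c>1/2$ and $a+c<2$. We claim that the sampled-data system is strongly stable if and only if
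\begin{equation}\label{eq:period}
\sum_{k=1}^\infty k^{1-a-c}\tanh\frac{\tau}{2k}<1 .
\end{equation}
With $t_k:=e^{-\tau/k}$, we have
\[
1-FR_zS(\tau)=1+\sum_{k=1}^\infty\frac{k^{1-a-c}(1-t_k)}{z-t_k}.
\]
This function has only real zeros and none in $(1,\infty)$. It has no zero in $(-\infty,-1]$ exactly when it is positive at $-1$, which is \eqref{eq:period}. If $\Delta(\tau)x=x$, then $x_k=k^{1-a}Fx$, which forces $x=0$ because $a<3/2$. So \eqref{eq:period} is the eigenvalue condition of Theorem~\ref{thm:sd}.

Now let $|z|>1$, and let $\epsilon:=|z-1|$ be small. Then $|z-t_k|\simeq\epsilon+1/k$, and the numbers $1$ and $z-t_k$, $k\ge1$, lie in a common sector of opening $2\pi/3$. Splitting the sums at $k=1/\epsilon$, we obtain
\[
|1-FR_zS(\tau)|\simeq\epsilon^{a+c-2},\qquad\|R_zS(\tau)\|\simeq\epsilon^{a-3/2},\qquad\|FR_z\|\simeq\epsilon^{c-3/2}.
\]
The expression in \eqref{eq:test} is therefore comparable to $(|z|-1)/\epsilon\le1$, and the claim follows.
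\end{example}

\section{Concluding remarks}\label{sec:end}
For plants that satisfy Assumption~\ref{as} and have finite local height, we have shown that one resolvent estimate decides boundedness under every finite-rank feedback, and that every bounded closed loop has a coercive quadratic Lyapunov function. Under the hypotheses of Theorem~\ref{thm:sd}, this gives an exact test for strong stability at each sampling period. Necessity of finite local height has been proved only for plants with a Riesz basis of eigenvectors, and we leave it open for general contraction semigroups. We have also not determined the optimal dependence of the constants on the height.

\end{document}
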